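# A short proof of van Eeden's expansion of the mean integrated squared error of kernel estimators

Claude

*Autonomous unpublished manuscript*

## Summary

Van Eeden [10] found the leading terms of the mean integrated squared error (MISE) of a kernel estimator with bandwidth $h$, for a bounded, symmetric density kernel with finite variance and a piecewise smooth density $f$. The integrated squared bias is of order $h$ if $f$ has a jump, of order $h^3$ if $f$ is continuous and $f'$ has a jump, and of order $h^4$ if neither has one.

This paper gives a short, self-contained proof of her theorem, with the same constants. The bias is written exactly as the convolution of a rescaled function with a finite signed measure, and all three cases are obtained from one formula for the integrated square of such a convolution. In the first two cases the argument only requires $f$ to be of bounded variation, respectively absolutely continuous with $f'$ of bounded variation.

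*Key words and phrases:* Density estimation, mean integrated squared error, jump, bounded variation.

## 1. Introduction

Given independent observations $X_1,\dots,X_n$ from a density $f$ on the real line, consider the estimator

$$f_n(x)=\frac1{nh}\sum_{i=1}^n w\Big(\frac{x-X_i}{h}\Big),\qquad h>0,$$

and its error $\operatorname{MISE}(h)=\int E\{f_n(x)-f(x)\}^2dx$. Integrals without limits are over the whole line.

For smooth $f$ the expansion of the MISE goes back to Rosenblatt [9] and Epanechnikov [4]. Van Eeden [10] allowed finitely many jumps in $f$ and $f'$. Her proof expands $f(x-th)-f(x)$ according to the positions of $x$ and $x-th$ among the jumps, splits the bias into three parts, and treats the six terms of its square. It uses nine lemmas whose proofs are left to a technical report. Related results were obtained by Cline and Hart [2].

Van Es [11] gave a second proof, based on the Fourier representation of the MISE. That approach requires describing the characteristic function of $f$ at infinity, averaging out the oscillations caused by pairs of jumps, and converting the constants back into integrals of $w$. (Only the abstract of [11] was available to the present author, so this comparison is with the method and not with its text.)

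The proof below has none of these steps. The jumps are the atoms of a signed measure and are never separated from the smooth part of $f$. Both non-smooth cases then follow from Fubini's theorem and a single application of dominated convergence. The smooth case needs, in addition, the continuity of translation in $L^2$.

The two ingredients are classical, and the contribution is their combination. Writing the bias of a smooth density as a convolution of one of its derivatives with an integrated kernel is the "associated kernel" device of Bretagnolle and Huber [1]; see also Devroye [3]. Obtaining a sum of squared atoms by dominated convergence on a product measure is the usual proof of Wiener's theorem on the atoms of a measure; see Katznelson [8]. Among related results, Hernández [6] obtained a sum of squared jumps as the limit of a similar quantity for functions of bounded variation and smooth kernels, by treating large jumps, small jumps and the continuous part separately. Kabgani and Lotfian [7] proved the smooth case for $f,f''\in L^2$, also by continuity of translation. No result of these papers is used here.

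Section 2 states the conditions and Section 3 the theorems. The complete proofs of the theorems are in Section 4.

## 2. The conditions on the kernel and the density

Van Eeden's assumptions, in condensed notation, are the following.

**Condition A.** The kernel $w$ is a bounded, even probability density, and $\sigma^2=\int t^2w(t)dt$ is finite.

**Condition B.**

1. $f$ is continuous except at finitely many points $a_i$, where it has finite, unequal one-sided limits. On each interval into which these points divide the line, $f$ is an indefinite integral of $f'$. Moreover $\int|f'|<\infty$.
2. Inside these intervals $f'$ exists except at finitely many points $b_j$, where the one-sided derivatives of $f$ exist and are unequal. On each interval determined by the $a_i$ and $b_j$ together, $f'$, given its one-sided values at the end points, is absolutely continuous.
3. $f''$ is integrable, bounded and continuous almost everywhere (a.e.).

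Either set of points may be empty. Put

$$\delta=\sum_i\{f(a_i^+)-f(a_i^-)\}^2,\qquad \Delta=\sum_j\{f'(b_j^+)-f'(b_j^-)\}^2. \tag{2.1}$$

As in [10], $\Delta$ enters the results only when $\delta=0$, that is, when there are no $a_i$.

The proof uses Condition B only through the following properties.

**Condition C.**

1. $f(x)=\mu((-\infty,x])$ a.e., for a finite signed measure $\mu$.
2. C.1 holds, $\mu$ has a density $f'$, and $f'(y)=\nu((-\infty,y])$ a.e., for a finite signed measure $\nu$.
3. C.2 holds and $\nu$ has a square integrable density $f''$.

Up to null sets, C.1 says that $f$ is of bounded variation, and C.2 that $f$ is absolutely continuous with $f'$ of bounded variation. Under C.1, respectively C.2, define

$$\delta=\sum_y\mu(\{y\})^2,\qquad \Delta=\sum_z\nu(\{z\})^2. \tag{2.2}$$

**Lemma 2.1.** *Let $f$ satisfy Condition B. Then C.1 holds; if $\delta=0$, C.2 holds; and if $\delta=\Delta=0$, C.3 holds. The definitions (2.1) and (2.2) agree.*

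**Proof.** Let $g$ be integrable, and suppose that on each interval determined by finitely many points $c_j$ it is an indefinite integral of an integrable function $g'$. Let $\lambda$ be the measure $g'(x)dx$ plus a mass $g(c_j^+)-g(c_j^-)$ at each $c_j$. Off the $c_j$, the difference $g(x)-\lambda((-\infty,x])$ is one and the same constant. This constant is the limit of $g$ at $-\infty$, so it is zero because $g$ is integrable.

Taking $g=f$ gives C.1. If $\delta=0$, there are no $a_i$, so $\mu$ has density $f'$, and taking $g=f'$ gives C.2. If also $\Delta=0$, there are no $b_j$, so $\nu$ has density $f''$. This density is bounded and integrable, hence square integrable. ∎

For example, the uniform density on $[-1,1]$ satisfies C.1 with $\delta=1/2$, the density $\frac12e^{-|x|}$ satisfies C.2 with $\Delta=1$, and the normal density satisfies C.3. Every bounded unimodal density satisfies C.1, even if it has infinitely many jumps.

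## 3. The main results

Let $R=\int w^2(t)dt$, and define an exponent $p$ and a constant $D$ by

$$
\begin{aligned}
p&=1, & D&=2\delta\int_0^\infty\Big\{\int_y^\infty w(t)dt\Big\}^2dy &&\text{under C.1},\\
p&=3, & D&=2\Delta\int_{-\infty}^0\Big\{\int_{-\infty}^y(y-t)w(t)dt\Big\}^2dy &&\text{under C.2},\\
p&=4, & D&=\frac{\sigma^4}{4}\int\{f''(x)\}^2dx &&\text{under C.3}.
\end{aligned}
\tag{3.1}
$$

**Theorem 3.1.** *Let $w$ satisfy Condition A, let $f$ satisfy C.1, C.2 or C.3, and take $p$ and $D$ from the corresponding line of (3.1). Then, as $h\to0$,*

$$\operatorname{MISE}(h)=\frac{R}{nh}+Dh^p+o(h^p)+O\Big(\frac1n\Big), \tag{3.2}$$

*where the $o$-term does not depend on $n$ and the $O$-term is uniform in $h$. In particular, under Conditions A and B, as $n\to\infty$ and $h\to0$,*

$$\operatorname{MISE}(h)=\frac{R}{nh}+Dh^p+o\Big(\frac1{nh}+h^p\Big), \tag{3.3}$$

*with the first line of (3.1) if $\delta>0$, the second if $\delta=0$, $\Delta>0$, and the third if $\delta=\Delta=0$.*

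Statement (3.3) is the main theorem, Theorem 3.1, of [10]. The other two theorems of that paper follow from it by the same elementary arguments as there. They are included for completeness.

**Theorem 3.2.** *Assume the hypotheses of (3.2), with $\delta>0$ if $p=1$ and $\Delta>0$ if $p=3$. Among the bandwidths $h=Kn^{-\alpha}$ with $K,\alpha>0$, the limit of $n^{p/(p+1)}\operatorname{MISE}(h)$ is smallest exactly for*

$$\alpha_0=\frac1{p+1},\qquad K_0=\Big(\frac R{pD}\Big)^{1/(p+1)},$$

*and its value is then*

$$M_0=\frac{p+1}{p}\,R^{p/(p+1)}(pD)^{1/(p+1)}.$$

**Theorem 3.3.** *Let $f$ satisfy C.1 with $\delta>0$. Among the kernels satisfying Condition A, $M_0$ is minimized exactly by those with $w(t)=\frac a2e^{-a|t|}$ a.e. for some $a>0$.*

## 4. Proofs of the theorems

Let $W$ be the distribution function of $w$, and put

$$L(u)=W(u)-\mathbf 1\{u\ge0\},\qquad M(u)=\int_{-\infty}^uL(v)dv.$$

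By the symmetry of $w$, $L(-u)=-L(u)$ for $u\ne0$, and $\int|L|=\int|t|w(t)dt<\infty$. Hence $M$ is even. For $y\le0$,

$$M(y)=\int_{-\infty}^yW(v)dv=\int_{-\infty}^y(y-t)w(t)dt\ge0,$$

so that

$$\int M=2\int_{-\infty}^0w(t)\int_t^0(y-t)\,dy\,dt=\frac{\sigma^2}2.$$

Thus $L$ and $M$ are both bounded, integrable, and tend to zero at $\pm\infty$. The three constants in (3.1) are

$$D=\delta\int L^2,\qquad D=\Delta\int M^2,\qquad D=\Big(\int M\Big)^2\int(f'')^2. \tag{4.1}$$

The first lemma gives the bias $b_h(x)=Ef_n(x)-f(x)$ exactly.

**Lemma 4.1.** *Let Condition A hold. Then, for almost all $x$,*

$$b_h(x)=\int L\Big(\frac{x-y}h\Big)\mu(dy)\qquad\text{under C.1}, \tag{4.2}$$

$$b_h(x)=h\int M\Big(\frac{x-z}h\Big)\nu(dz)\qquad\text{under C.2}. \tag{4.3}$$

**Proof.** By Fubini's theorem,

$$Ef_n(x)=\int w(t)f(x-th)dt=\iint w(t)\mathbf 1\{y\le x-th\}\,dt\,\mu(dy)=\int W\Big(\frac{x-y}h\Big)\mu(dy).$$

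Subtracting $f(x)=\int\mathbf 1\{y\le x\}\mu(dy)$ gives (4.2). Under C.2, insert $\mu(dy)=\nu((-\infty,y])\,dy$ in (4.2). Since $L$ is integrable, Fubini's theorem gives

$$b_h(x)=\int\Big\{\int_z^\infty L\Big(\frac{x-y}h\Big)dy\Big\}\nu(dz),$$

and the inner integral equals $hM((x-z)/h)$. ∎

The second lemma gives the integrated square of any such expression.

**Lemma 4.2.** *Let $G$ be bounded and integrable, with $G(u)\to0$ as $|u|\to\infty$. Let $\lambda$ be a finite signed measure, and put*

$$Q(h)=\int\Big\{\int G\Big(\frac{x-y}h\Big)\lambda(dy)\Big\}^2dx.$$

*Then, as $h\to0$,*

(i) $\;h^{-1}Q(h)\to\sum_y\lambda(\{y\})^2\int G^2$;

(ii) $\;h^{-2}Q(h)\to\big(\int G\big)^2\int g^2$ *if $\lambda$ has a square integrable density $g$.*

**Proof.** Write the square as a double integral in $y$ and $z$, and substitute $x=y+hu$. This gives

$$\frac{Q(h)}h=\iiint G(u)\,G\Big(u+\frac{y-z}h\Big)\,du\,\lambda(dy)\,\lambda(dz). \tag{4.4}$$

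For every $h$ the integrand is bounded in absolute value by $|G(u)|\sup|G|$, which is integrable with respect to $du\,|\lambda|(dy)\,|\lambda|(dz)$. This justifies the use of Fubini's theorem.

(i) The integrand equals $G(u)^2$ if $y=z$, and tends to zero if $y\ne z$. By dominated convergence, (4.4) tends to

$$\int G^2\cdot\iint\mathbf 1\{y=z\}\lambda(dy)\lambda(dz)=\int G^2\cdot\sum_y\lambda(\{y\})^2.$$

(ii) The further substitution $z=y+h(u-v)$ turns (4.4) into

$$\frac{Q(h)}{h^2}=\iint G(u)G(v)\,\rho(h(u-v))\,du\,dv,\qquad \rho(s)=\int g(y)g(y+s)dy.$$

By the Cauchy–Schwarz inequality, $|\rho(s)|\le\rho(0)=\int g^2$ and

$$|\rho(s)-\rho(0)|\le\|g\|_2\,\|g(\cdot+s)-g\|_2 .$$

The last norm tends to zero as $s\to0$ for every $g\in L^2$ (Folland [5], Proposition 8.5). Dominated convergence now gives (ii). ∎

**Proof of Theorem 3.1.** By independence,

$$n\operatorname{Var}f_n(x)=\frac1{h^2}\int w^2\Big(\frac{x-y}h\Big)f(y)dy-\{Ef_n(x)\}^2.$$

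Integrating over $x$ and adding the integrated squared bias gives

$$\operatorname{MISE}(h)=\frac R{nh}-\frac1n\int(Ef_n)^2+\int b_h^2.$$

In all three cases $f\le|\mu|(\mathbb R)$ a.e., so $Ef_n$ is a probability density with the same bound. Hence $\int(Ef_n)^2\le|\mu|(\mathbb R)$, and the middle term is $O(1/n)$ uniformly in $h$.

The last term does not depend on $n$. Lemmas 4.1 and 4.2 give its behaviour as $h\to0$:

- under C.1, by (4.2) and (i) with $G=L$, $\lambda=\mu$: $\quad h^{-1}\int b_h^2\to\delta\int L^2$;
- under C.2, by (4.3) and (i) with $G=M$, $\lambda=\nu$: $\quad h^{-3}\int b_h^2\to\Delta\int M^2$;
- under C.3, by (4.3) and (ii) with $G=M$, $\lambda=\nu$: $\quad h^{-4}\int b_h^2\to(\int M)^2\int(f'')^2$.

By (4.1), each limit is $D$, which proves (3.2). Finally, (3.3) follows from Lemma 2.1 and the fact that $1/n=o(1/(nh))$ as $h\to0$. ∎

**Proof of Theorem 3.2.** First, $D>0$. Indeed, $\int L^2>0$ because $W$ is continuous with $W(0)=1/2$, and $\int M^2>0$ because $\int M=\sigma^2/2>0$. Under C.3, $f''=0$ a.e. would force $\nu=0$, $\mu=0$ and $f=0$ a.e., which is impossible.

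By (3.2), therefore,

$$\operatorname{MISE}(Kn^{-\alpha})=(1+o(1))\{RK^{-1}n^{\alpha-1}+DK^pn^{-p\alpha}\}.$$

Multiplied by $n^{p/(p+1)}$, this tends to infinity unless $\alpha=1/(p+1)$, in which case it tends to $R/K+DK^p$. This function of $K$ has its unique minimum at $K_0$, where it equals $M_0$. ∎

**Proof of Theorem 3.3.** Here $M_0=2(RD)^{1/2}$. By the Cauchy–Schwarz inequality,

$$RD=4\delta\int_0^\infty w^2\int_0^\infty(1-W)^2\ \ge\ 4\delta\Big\{\int_0^\infty w\,(1-W)\Big\}^2=\frac\delta{16}.$$

Equality holds if and only if $w=a(1-W)$ a.e. on $(0,\infty)$ for some $a>0$. Since $W$ is absolutely continuous with $W(0)=1/2$, this is equivalent to $1-W(t)=\frac12e^{-at}$ for $t\ge0$. By symmetry, it is equivalent to $w(t)=\frac a2e^{-a|t|}$ a.e. ∎
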